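\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\reals}{\mathbf{real}}
\newcommand{\nat}{\mathbf{nat}}
\newcommand{\bool}{\mathbf{bool}}
\newcommand{\List}{\mathbf{list}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\Eff}{\mathbf{Eff}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\eff}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sto}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Computability and Full Abstraction for Total Smooth Higher-Order Functions}
\author{Claude}
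\date{Autonomous unpublished manuscript}

\begin{abstract}
We relate the diffeological semantics of differentiable programming to computation. We consider a total higher-order language with variants, lists and smooth primitive operations that include addition, multiplication and rational constants. We show that every smooth function between list-free types is computable relative to an oracle: at these types, the diffeological model coincides with a model built in computable analysis. The proof rests on a Bolzano--Weierstrass theorem for smooth functionals of arbitrary order. We show that programs are dense in the new model, and deduce that it is fully abstract for the whole language. The diffeological model is therefore fully abstract at list-free types, although it is not so at all types. Finally, at types built from reals, products and functions, we show that differentiation is computable and is the only sequentially continuous extension of forward-mode automatic differentiation.
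\end{abstract}
\maketitle

\section{Introduction}

Automatic differentiation (AD) turns a program into a program for its derivative. To explain why it is correct for programs that pass functions around, Huot, Staton and V\'ak\'ar~\cite{HSV} interpret a higher-order language in the category $\Diff$ of diffeological spaces. A function between such spaces is smooth when it sends smooth families of inputs to smooth families of outputs. The definition mentions no topology, no estimate and no algorithm.

This paper asks what that model contains, and how far it is from the programs that it describes. The answer is summarized by the following picture, in which $\Eff$ is a model that we construct from machines acting on streams of integers.
\[
\boxed{\text{Programs}}\ \xrightarrow{\ \text{dense at all types}\ }\ \boxed{\Eff}\ \xleftarrow{\ \text{equal at list-free types}\ }\ \boxed{\Diff}
\]

\subsubsection*{Smooth functionals and programs.}
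A program of type $(\reals\to\reals)\to\reals$ calls its argument finitely often. The corresponding diffeological space also contains the functionals
\[
f\mapsto f'(0),\qquad f\mapsto\int_0^1 f,\qquad f\mapsto\int_0^1\sqrt{1+(f')^2}.
\]
At the next order we find every smooth function of such functionals, and so on. In \cite[\S7.2]{HSV}, these infinite-dimensional spaces are contrasted with the finitary behaviour of programs. The authors ask for a notion of computable derivative for higher-order functions, and suggest looking for it in a more intensional semantics.

We show that the diffeological model already supplies such a notion. At every type built without lists, its elements can be encoded as streams, and \emph{every} smooth function is computed on these streams by an oracle machine. Thus each finite-precision question about the output is answered from finitely much information about the input. Moreover, every smooth function is obtained from programs by repeatedly taking limits. At types built from reals, products and functions, differentiation is computed with no oracle at all.

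\subsubsection*{From bounds to convergence at higher types.}
The difficulty lies in a mismatch between two kinds of limit. A smooth map is only required to respect limits taken along smooth curves, and the sequences that are guaranteed to lie on a curve are those that converge fast. A machine has to respect many more limits. For a machine, a sequence of functionals converges when it converges on test curves, at a rate that may depend on the test curve. There are uncountably many test curves, and we need one subsequence that converges fast on all of them.

We prove that such a subsequence always exists (Theorem~\ref{thm:bw}). At first order this is the Arzel\`a--Ascoli theorem. At higher orders the spaces are in general not metrizable, and the usual diagonal argument is unavailable. We isolate a countable structure, which we call a network, that supports a diagonal argument and passes from a space $E$ to $C^\infty(E,\RR)$. Derivatives are essential here: for merely continuous functionals such subsequences need not exist (Example~\ref{ex:baire}).

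\subsubsection*{Related work and context.}
Our language and its diffeological semantics are those of~\cite{HSV}. Our analytic tools come from the convenient calculus of Fr\"olicher, Kriegl and Michor~\cite{FK,KM}, which was brought into semantics by Blute, Ehrhard and Tasson~\cite{BET}. Dabrowski and Kerjean~\cite{DK} use compactness and Schwartz conditions to build smooth models of classical linear logic, by choosing suitable spaces and notions of smoothness. Here the spaces are fixed by the types, and we prove a compactness property of them. Networks resemble De Wilde's webs~\cite{DW} and Schr\"oder's pseudobases~\cite{Sch02}, combined with a total boundedness condition of Schwartz type.

The closest work on computability is that of Sherman, Michel and Carbin~\cite{SMC}. They give a computable semantics for a higher-order differentiable language, using presheaves and towers of derivatives, and they also treat non-smooth operations. The idea of reading a diffeological semantics constructively, which underlies $\Eff$, is present in their work. Our theorem goes in the other direction: it says that at list-free types the constructive reading loses none of the classical smooth functionals. Di Gianantonio, Edalat and Gutin~\cite{DEG} compute derivatives of functionals in a language with dual numbers, and prove that computable linear functionals on $C_0(\RR)$ are definable in it.

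Our results are smooth counterparts of classical ones about the continuous functionals of Kleene and Kreisel~\cite{Kleene,Kreisel,LN}, including the density theorem, which Normann~\cite{Normann} extended to the reals. Coincidence theorems of this kind are not automatic: two natural hierarchies of continuous real functionals differ from order three onwards~\cite{Sch12}. The route from definable approximations of the identity to full abstraction goes back to Milner~\cite{Milner}. Approximation of functions together with their derivatives has a long history~\cite{Nachbin}, with recent results for neural networks on infinite-dimensional spaces~\cite{dF,ST}. Our counterexample with lists is Kreisel's, in a form based on work of Escard\'o~\cite{EscK,Esc13}.

\subsubsection*{Summary of contributions.}
Throughout, the primitive operations are total and smooth and include $+$, $*$ and the rational constants. A type is \emph{simple} if it is built from reals, products and functions, and \emph{list-free} if it may also use variants.
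\begin{itemize}
\item We show that every bounded sequence at a simple type has a subsequence that converges fast (Theorem~\ref{thm:bw}).
\item We define an effective model $\Eff$ and show that it coincides with $\Diff$ at all list-free types (Theorems~\ref{thm:limited} and~\ref{thm:full}).
\item We show that programs are dense in $\Eff$ and that $\Eff$ is fully abstract, at all types. Hence $\Diff$ is fully abstract at list-free types. We show that this can fail with lists (Section~\ref{sec:fa}).
\item At simple types, we show that differentiation is computable and is determined by AD and continuity, and that a smooth function is computable exactly when its Taylor coefficients are (Section~\ref{sec:deriv}).
\end{itemize}

\section{Rudiments: programs, smooth maps and names}

We write $f;g$ for composition in diagrammatic order.

\subsection{The language}
We use the language of \cite[\S3, \S5]{HSV}. Its types are
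\[
\sigma,\tau::=\reals\mid(\tau_1*\dots*\tau_n)\mid\sigma\to\tau\mid\{\ell_1\,\tau_1\mid\dots\mid\ell_n\,\tau_n\}\mid\List(\tau).
\]
Its terms are those of the typed $\lambda$-calculus with tuples, constructors for variants and lists, case analysis, a fold over lists, and operations $\mathsf{op}(t_1,\dots,t_n)$ on $\reals$. Each operation denotes a smooth function $\RR^n\to\RR$. We assume that $+$, $*$ and the rational constants are among them. There is no general recursion and there are no tests on reals.

In $\Diff$, $\sem\reals=\RR$, products are products, variants and lists are disjoint unions, and $\sem{\sigma\to\tau}$ is the space of smooth maps $\sem\sigma\to\sem\tau$. A family $U\to\sem{\sigma\to\tau}$ is smooth when the associated map $U\times\sem\sigma\to\sem\tau$ is. Terms are interpreted by the usual set-theoretic clauses.

A \emph{program} is a closed term. Programs $t,s:\tau$ are \emph{contextually equivalent}, written $t\simeq s$, if $\sem{o\,t}=\sem{o\,s}$ for every program $o:\tau\to\reals$. Open terms are compared by abstracting their variables. A model is \emph{fully abstract} at $\tau$ if programs of type $\tau$ have equal denotations exactly when they are contextually equivalent.

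At each simple type, zero, addition and multiplication by a real are definable pointwise. The \emph{order} of a simple type is given by $\ord\reals=0$, by the maximum for products, and by $\ord(\sigma\to\tau)=\max(\ord\sigma+1,\ord\tau)$. Uncurrying and distributing $\to$ over products gives the following, by induction on $\tau$.

\begin{lem}\label{lem:uncurry}
Every simple type $\tau$ is isomorphic, by programs that denote linear maps, to a finite product of copies of $\reals$ and of types $\sigma\to\reals$ with $\sigma$ simple and $\ord\sigma<\ord\tau$.\qed
\end{lem}

\subsection{Convenient vector spaces}
A \emph{convenient vector space} is a Hausdorff locally convex space in which Mackey--Cauchy sequences converge. A subset is bounded if and only if every bounded linear functional is bounded on it, and these functionals separate points. A map is \emph{smooth} if it sends smooth curves to smooth curves. On Euclidean domains this is the usual notion. A sequence $x_n$ \emph{converges fast} to $x$ if $(n^k(x_n-x))_n$ is bounded for every $k$. We use the following facts about convenient spaces $E,F,H$, with references to~\cite{KM}.

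\begin{enumerate}
\item[(C1)] If $(w_n)$ is a bounded sequence, with closed absolutely convex hull $W$, then $\sum_{i\ge n}2^{-i}w_i$ converges and lies in the bounded set $2^{1-n}W$ (2.14).
\item[(C2)] The space $C^\infty(E,F)$ of smooth maps is convenient, and $C^\infty(H\times E,F)\cong C^\infty(H,C^\infty(E,F))$. A set $B\subseteq C^\infty(E,F)$ is bounded if and only if $\{\gamma;G;\ell\mid G\in B\}$ is bounded in the Fr\'echet space $C^\infty(\RR)$ for every smooth curve $\gamma$ in $E$ and every bounded linear functional $\ell$ on $F$ (3.11--3.14). A linear map is smooth if and only if it is bounded (2.11).
\item[(C3)] A smooth map $G$ has iterated directional derivatives $d^jG(x;v_1,\dots,v_j)$, with $d^0G=G$. They are symmetric and multilinear in the $v_i$ and obey the chain rule. The operator $d^j:C^\infty(E,F)\to C^\infty(E^{j+1},F)$ is bounded and linear (3.18, 5.11).
\item[(C4)] If $x_n$ converges fast to $x$, then there is a smooth curve $\gamma$ with $\gamma(1/n)=x_n$ and $\gamma(0)=x$ (2.8).
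\end{enumerate}

By (C2) and induction on types, $\sem\tau$ is a convenient vector space for simple $\tau$, and its plots are the smooth maps into it. So the two notions of smoothness agree, and $\sem{\sigma\to\tau}=C^\infty(\sem\sigma,\sem\tau)$.

\begin{defi}
A sequence \emph{converges smoothly}, $x_n\sto x$, if each of its subsequences has a further subsequence that converges fast to $x$.
\end{defi}

\begin{lem}\label{lem:conv}
Smoothly convergent sequences are bounded and have unique limits. Smooth convergence in a finite product is componentwise. Smooth maps preserve smooth convergence.
\end{lem}
\begin{proof}
If $x_n\sto x$ then $\ell(x_n)\to\ell(x)$ for every bounded linear functional $\ell$, which gives the first claim. The second holds because fast convergence passes to subsequences. For the third, let $f$ be smooth, let $x_n$ converge fast to $x$, and take $\gamma$ as in (C4). By the mean value theorem applied to each $\gamma;f;\ell$, the quotients $(f(\gamma(t))-f(x))/t$ for $0<t\le1$ form a bounded set. So $(f(x_{2^k}))_k$ converges fast to $f(x)$.
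\end{proof}

\subsection{Represented spaces}
We recall some computable analysis~\cite{Weihrauch,Sch21}. A \emph{represented space} is a set $X$ with a partial surjection from $\NN^\NN$. The preimages of $x\in X$ are its \emph{names}. A function is \emph{computable} if a Turing machine transforms names of inputs into names of outputs. It is \emph{realizable} if an oracle machine does so, or equivalently a continuous partial function on $\NN^\NN$. A real number is named by rational approximations with error at most $2^{-n}$.

Represented spaces are closed under finite products, countable disjoint unions and subspaces. The realizable functions $X\to Y$ form a represented space $[X\to Y]$, for which evaluation and currying are computable.

Each represented space carries the quotient topology of its names, and hence a notion of convergence. We use Schr\"oder's theory of \emph{admissible} representations~\cite{Sch02,Sch21} only through the following facts. The spaces $\NN$ and $\RR$ are admissible, the four constructions above preserve admissibility, and for admissible spaces:
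\begin{enumerate}
\item[(R1)] A function is realizable if and only if it preserves limits of sequences.
\item[(R2)] Convergence is componentwise in products and inherited in subspaces. A sequence converges in a disjoint union when it eventually lies in one summand and converges there. In $[X\to Y]$ we have $f_n\to f$ if and only if $f_n(x_n)\to f(x)$ whenever $x_n\to x$.
\end{enumerate}

We write $M$ for $C^\infty(\RR)$, regarded as a subspace of $[\NN\times\RR\to\RR]$ by sending $h$ to its tower of derivatives $(j,t)\mapsto h^{(j)}(t)$. Convergence in $M$ is locally uniform convergence of each derivative. Composition $M\times M\to M$ is computable, by the Fa\`a di Bruno formula.

\section{Compactness at higher types}

We say that a convenient vector space has the \emph{Bolzano--Weierstrass property} if every bounded sequence in it has a subsequence that converges fast. This property passes to finite products. The aim of this section is the following theorem.

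\begin{thm}[Compactness]\label{thm:bw}
For every simple type $\tau$, the space $\sem\tau$ has the Bolzano--Weierstrass property.
\end{thm}

\begin{example}\label{ex:baire}
For continuous functionals, even a convergent sequence may have no fast subsequence. Define $G_n:\NN^\NN\to\RR$ by $G_n(x)=1/(1+\#\{m\le n\mid x(m)\le n\})$. Then $G_n\to0$ in $[\NN^\NN\to\RR]$. Given a subsequence $(n_j)$, put $x(m)=n_{2^m}+1$. Then $G_{n_j}(x)\ge1/(2+\log_2j)$, so $j\,G_{n_j}(x)$ is unbounded.
\end{example}

\subsection{Bounded sets of smooth maps}

\begin{lem}\label{lem:bounded}
Let $E,F$ be convenient and let $E$ have the Bolzano--Weierstrass property. A set $B\subseteq C^\infty(E,F)$ is bounded if and only if $\{d^jG(z)\mid G\in B,\ z\in K^{j+1}\}$ is bounded for every $j$ and every bounded $K\subseteq E$.
\end{lem}
\begin{proof}
Suppose that the condition holds, and let $\gamma$ be a smooth curve. On a compact interval, the derivatives of $\gamma$ up to a given order take values in a bounded set $K$. The Fa\`a di Bruno formula then bounds the derivatives of $\gamma;G;\ell$ up to that order on that interval, uniformly in $G\in B$. So $B$ is bounded, by (C2).

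Conversely, let $B$ be bounded, and suppose that $|\ell(d^jG_n(z_n))|\to\infty$ with $G_n\in B$, $z_n\in K^{j+1}$ and $\ell$ bounded linear. After passing to a subsequence, (C4) gives a smooth curve $\gamma$ in $E^{j+1}$ with $\gamma(1/n)=z_n$. By (C3) and (C2), the functions $\gamma;d^jG;\ell$ for $G\in B$ are uniformly bounded on $[0,1]$. This is a contradiction.
\end{proof}

In particular, the bounded subsets of $\sem{\reals^d\to\reals}$ are those of the Fr\'echet space $C^\infty(\RR^d)$. For $G\in C^\infty(E,\RR)$ and any $U\subseteq E$, we write
\[
|G|_{j,U}=\sup\{|d^iG(z)|\mid i\le j,\ z\in U^{i+1}\}\in[0,\infty].
\]

\subsection{Networks}
The Bolzano--Weierstrass property is too weak to serve as an induction hypothesis, so we strengthen it. A \emph{disc} is a nonempty absolutely convex set. It need not be bounded or absorbing.

\begin{defi}
A pair of discs $A\subseteq V$ is \emph{small} if, for every $\eps>0$, $A$ is a finite union of sets $S$ with $S-S\subseteq\eps V$. A \emph{network} on $E$ is a countable set $\mathcal N$ of small pairs with the following property. For every bounded $K\subseteq E$ there is a sequence $(A_n,V_n)$ in $\mathcal N$ such that
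\begin{enumerate}
\item[(N1)] $K\subseteq A_n$ for all $n$, and
\item[(N2)] every sequence $(v_n)$ with $v_n\in V_n$ for all $n$ is bounded.
\end{enumerate}
\end{defi}

\begin{example}\label{ex:net}
The pairs $([-m,m],[-m,m])$ for $m\in\NN$ form a network on $\RR$. Given networks on $E$ and $F$, the pairs $(A\times A',V\times V')$ form a network on $E\times F$.
\end{example}

\begin{lem}\label{lem:netbw}
A convenient space with a network has the Bolzano--Weierstrass property.
\end{lem}
\begin{proof}
Let $(x_a)$ be a sequence in a bounded set $K$, and take $(A_n,V_n)$ for $K$. By (N1) and smallness there are infinite sets $I_1\supseteq I_2\supseteq\cdots$ with $x_a-x_{a'}\in2^{-n}V_n$ for all $a,a'\in I_n$. Choose $a_1<a_2<\cdots$ with $a_n\in I_n$. Then $w_n=2^n(x_{a_{n+1}}-x_{a_n})$ lies in $V_n$, so $(w_n)$ is bounded by (N2). By (C1), $x_{a_n}$ converges fast to $x_{a_1}+\sum_{i\ge1}2^{-i}w_i$.
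\end{proof}

\begin{prop}\label{prop:net}
If a convenient space $E$ has a network, then so does $C^\infty(E,\RR)$.
\end{prop}
\begin{proof}
Let $\mathcal N$ be a network on $E$. By Lemma~\ref{lem:netbw}, we may apply Lemma~\ref{lem:bounded} to $E$. An \emph{index} is a tuple $q=(A,V,j,b)$ with $(A,V)\in\mathcal N$ and integers $j\ge0$, $b\ge1$. It determines discs $A_q\subseteq V_q$ in $C^\infty(E,\RR)$:
\[
A_q=\{G\mid|G|_{j+1,V}\le b\},\qquad V_q=\{G\mid|G|_{j,A}\le b\}.
\]
Note that $A$ and $V$ exchange roles, and that one derivative is lost.

\emph{Step 1: the pair $(A_q,V_q)$ is small.} Fix $\eps>0$. Let $G\in A_q$ and $i\le j$, and let $z,z'\in A^{i+1}$ satisfy $z-z'\in(\eps V)^{i+1}$. We pass from $z$ to $z'$ one entry at a time. Changing the base point changes $d^iG$ by at most $\eps b$, by the mean value theorem: the segment lies in $A\subseteq V$, and $|d^{i+1}G|\le b$ on $V^{i+2}$. Changing a direction also changes $d^iG$ by at most $\eps b$, by multilinearity. Hence
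\begin{equation}\label{eq:lip}
|d^iG(z)-d^iG(z')|\le(j+1)\eps b.
\end{equation}
Since $(A,V)$ is small, there is a finite $T\subseteq A$ with $A\subseteq T+\eps V$. For $G\in A_q$, the finitely many numbers $d^iG(z)$ with $i\le j$ and $z\in T^{i+1}$ lie in $[-b,b]$. So we can split $A_q$ into finitely many classes, within each of which these numbers vary by at most $\eps b$. If $G,G'$ are in the same class, then \eqref{eq:lip} gives $|G-G'|_{j,A}\le(2j+3)\eps b$, that is, $G-G'\in(2j+3)\eps V_q$. Since $\eps$ was arbitrary, the pair is small.

Finite intersections of small pairs are small, by taking common refinements. Let $\mathcal N'$ be the countable set of pairs $(\bigcap_{q\in Q}A_q,\bigcap_{q\in Q}V_q)$, where $Q$ is a nonempty finite set of indices. We show that $\mathcal N'$ is a network. Fix a bounded set $B\subseteq C^\infty(E,\RR)$, and call $q$ \emph{valid} if $B\subseteq A_q$.

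\emph{Step 2: for every $j$ and every bounded $K\subseteq E$, there is a valid index $(A,V,j,b)$ with $K\subseteq A$.} Take $(A_n,V_n)$ in $\mathcal N$ for $K$. It suffices to show that $\sup_{G\in B}|G|_{j+1,V_n}$ is finite for some $n$. If not, then for each $n$ there are $G_n\in B$, $i_n\le j+1$ and $z_n\in V_n^{i_n+1}$ with $|d^{i_n}G_n(z_n)|\ge n$. Pad each $z_n$ with zeros to length $j+2$. By (N2), applied to each of the $j+2$ positions, the entries of all the $z_n$ form a bounded set. This contradicts Lemma~\ref{lem:bounded}.

\emph{Step 3: the sequence for $B$.} Enumerate the valid indices as $q_1,q_2,\dots$, and put $A'_n=\bigcap_{r\le n}A_{q_r}$ and $V'_n=\bigcap_{r\le n}V_{q_r}$. Then (N1) holds by validity. For (N2), let $G_n\in V'_n$, and fix $j$ and a bounded $K\subseteq E$. By Step~2, some $q_r=(A,V,j,b)$ has $K\subseteq A$. So $|G_n|_{j,K}\le b$ for all $n\ge r$. For each of the finitely many $n<r$, $|G_n|_{j,K}$ is finite, by Lemma~\ref{lem:bounded} applied to $\{G_n\}$. By the same lemma, $(G_n)$ is bounded.
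\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bw}]
Bounded linear isomorphisms transport networks. So every $\sem\tau$ has a network, by induction on $\ord\tau$, using Lemma~\ref{lem:uncurry}, Example~\ref{ex:net} and Proposition~\ref{prop:net}. Now apply Lemma~\ref{lem:netbw}.
\end{proof}

We will use the theorem in the following form.

\begin{cor}\label{cor:vitali}
Let $\tau$ be simple, let $(x_n)$ be bounded in $\sem\tau$, and let $x\in\sem\tau$. Suppose that $\varphi(x_n)\to\varphi(x)$ for all $\varphi$ in some set of smooth maps $\sem\tau\to\RR$ that separates points. Then $x_n\sto x$.
\end{cor}
\begin{proof}
Every subsequence has a further subsequence that converges fast to some $y$. By Lemma~\ref{lem:conv}, $\varphi(y)=\varphi(x)$ for all the given $\varphi$, so $y=x$.
\end{proof}

\section{An effective semantics of differentiable programs}

\subsection{Effective smooth spaces}
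A smooth map sends curves to curves. We now ask that it do so by a machine.

\begin{defi}
An \emph{effective smooth space} is a set $X$ together with an admissibly represented set $C_X$ of functions $\RR\to X$, called \emph{curves}, such that
\begin{itemize}
\item all constant functions are curves;
\item $(h,\gamma)\mapsto h;\gamma$ is a well-defined computable map $M\times C_X\to C_X$.
\end{itemize}
A \emph{morphism} is a function $f:X\to Y$ such that $\gamma\mapsto\gamma;f$ is a well-defined realizable map $f_*:C_X\to C_Y$. It is \emph{computable} if $f_*$ is. We write $\Eff$ for the resulting category.
\end{defi}

We identify points with constant curves. This gives $X$ a representation and a notion of convergence, and by (R1) morphisms preserve limits of sequences of points. A point is \emph{computable} if it has a computable name.

\begin{example}[Reals]
We take $C_\RR=M$. A curve in $X$ is then the same thing as a morphism $\RR\to X$.
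\end{example}

\begin{example}[Products, variants and lists]
We take $C_{X\times Y}=C_X\times C_Y$. The curves of a finite disjoint union are the disjoint union of the curves of the summands. The space of lists is $\biguplus_mX^m$, with curves $\biguplus_m(C_X)^m$.
\end{example}

\begin{example}[Functions]
Let $X\Rightarrow Y$ be the set of morphisms. Its curves are the morphisms $G:\RR\times X\to Y$, read as maps $\RR\to(X\Rightarrow Y)$. Such a curve is determined by the realizable map
\[
G_*:M\times C_X\to C_Y,\qquad G_*(h,\gamma)=\big(t\mapsto G(h(t),\gamma(t))\big),
\]
and we represent $C_{X\Rightarrow Y}$ as a subspace of $[M\times C_X\to C_Y]$. The constant curve at $f$ has $G_*(h,\gamma)=f_*(\gamma)$. Reparametrization is computable because $(h';G)_*(h,\gamma)=G_*(h;h',\gamma)$. By (R2), points satisfy $f_n\to f$ if and only if $\gamma_n;f_n\to\gamma;f$ whenever $\gamma_n\to\gamma$.
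\end{example}

These constructions interpret each type $\tau$ as an effective smooth space $\eff\tau$, whose set of curves we write $C_\tau$. Call a primitive operation \emph{computable} if its partial derivatives can be computed, uniformly in the multi-index. Addition, multiplication, rational constants and the sigmoid are examples.

\begin{prop}\label{prop:interp}
The usual set-theoretic clauses interpret every term $t$ as a morphism $\eff t$. If the operations in $t$ are computable, then so is $\eff t$.
\end{prop}
\begin{proof}
We use induction on typing derivations. An operation acts on curves by the Fa\`a di Bruno formula, computably relative to a name for its partial derivatives. Tupling, constructors and case analysis act computably on names. Application sends $(G,\gamma)$ to $G_*(\id,\gamma)$.

For abstraction, let $f:Z\times X\to Y$ be a morphism. Its currying sends $\zeta\in C_Z$ to the curve $G$ with $G_*(h,\gamma)=f_*(h;\zeta,\gamma)$. A name of $G$ is obtained from one of $\zeta$ by currying in represented spaces. For fold, we read the length $m$ from the name of a curve of lists, and run the machine for the body $m$ times.
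\end{proof}

\subsection{Coincidence with the diffeological semantics}
The two models are defined independently. If they had different elements at some type, then at the next order their elements would not even have the same domain. We show that this never happens at simple types.

\begin{thm}[Coincidence (limited)]\label{thm:limited}
For every simple type $\tau$:
\begin{enumerate}
\item the underlying set of $\eff\tau$ is $\sem\tau$;
\item $C_\tau=C^\infty(\RR,\sem\tau)$ as sets;
\item convergence in $C_\tau$ is smooth convergence in $C^\infty(\RR,\sem\tau)=\sem{\reals\to\tau}$.
\end{enumerate}
\end{thm}
\begin{proof}
We use induction on $\tau$. For $\reals$, (1) and (2) hold by definition. A convergent sequence in $M$ is bounded and converges pointwise, so it converges smoothly by Corollary~\ref{cor:vitali}. Conversely, fast convergence implies convergence in $M$, and hence so does smooth convergence. The case of products follows from Lemma~\ref{lem:conv} and (R2).

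Now consider $\sigma\to\tau$. Put $E=\sem\sigma$ and $F=\sem\tau$. The theorem holds for $\sigma$, for $\reals*\sigma$ and for $\tau$. Let $Z$ be $E$ or $\RR\times E$, and let $f:Z\to F$ be a function. If $f$ is a morphism, then it sends smooth curves to smooth curves, so it is smooth. If $f$ is smooth, then $f_*:C^\infty(\RR,Z)\to C^\infty(\RR,F)$ is smooth by (C2). It therefore preserves smooth convergence, and it is realizable by (3) and (R1). Taking $Z=E$ gives (1), and taking $Z=\RR\times E$ gives (2).

For (3), regard curves as elements of $C^\infty(\RR\times E,F)$. The map $(G,\gamma)\mapsto\gamma;G$, where $\gamma\in C^\infty(\RR,\RR\times E)$, is smooth. So if $G_n\sto G$ then $\gamma_n;G_n\sto\gamma;G$ whenever $\gamma_n\sto\gamma$. By the induction hypothesis and (R2), this says that $G_n\to G$ in $C_{\sigma\to\tau}$.

Conversely, suppose that $G_n\to G$ in $C_{\sigma\to\tau}$. For each fixed curve $\gamma$ we have $\gamma;G_n\sto\gamma;G$, so $(\gamma;G_n)_n$ is bounded. By (C2), $(G_n)$ is bounded. Taking $\gamma$ constant shows that $\ell(G_n(z))\to\ell(G(z))$ for every point $z$ and every bounded linear functional $\ell$. So $G_n\sto G$, by Corollary~\ref{cor:vitali}.
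\end{proof}

The inclusion of constant curves and evaluation at $0$ are smooth. So convergence of points in $\eff\tau$ is also smooth convergence, for simple $\tau$.

\section{Extending the comparison: variants and lists}

\subsection{A logical relation between the models}
Define ${\sim_\tau}\subseteq\sem\tau\times\eff\tau$ to be equality at $\reals$ and componentwise at products, variants and lists. At function types, let $f\sim g$ if $x\sim y$ implies $f(x)\sim g(y)$. Both models interpret terms by the same clauses. So every term sends related environments to related values, by induction on typing derivations, with an inner induction on the length of the list for fold. In particular,
\begin{equation}\label{eq:ground}
\sem t=\eff t\qquad\text{for every program }t:\reals.
\end{equation}
If the two models have the same underlying sets at $\tau$ and at all its subexpressions, then $\sim_\tau$ is equality, by induction on $\tau$.

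\subsection{Variants}

\begin{lem}\label{lem:variants}
For every list-free type $\tau$ there are a variant $\tau^\circ$ of simple types, and programs $\tau\to\tau^\circ$ and $\tau^\circ\to\tau$, that denote mutually inverse maps in both models.
\end{lem}
\begin{proof}
We use induction on $\tau$. The usual programs flatten nested variants, distribute products over variants, and turn a function out of a variant into a tuple of functions. It remains to give an isomorphism
\[
\big(\sigma\to\{\ell_1\,\tau_1\mid\dots\mid\ell_n\,\tau_n\}\big)\ \cong\ \{\ell_1\,(\sigma\to\tau_1)\mid\dots\mid\ell_n\,(\sigma\to\tau_n)\}
\]
for simple $\sigma,\tau_1,\dots,\tau_n$. From right to left, we compose with the constructor. From left to right, we inspect the label $\ell_i$ of $f(0)$. We return, with label $\ell_i$, the function that sends $x$ to the content of $f(x)$ if $f(x)$ has label $\ell_i$, and to $0$ otherwise. In both models $t\mapsto tx$ is a curve, and a curve in a variant has a constant label. So $f(x)$ always has the same label as $f(0)$, and the two programs are inverse.
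\end{proof}

\begin{thm}[Coincidence (full)]\label{thm:full}
At every list-free type, $\Diff$ and $\Eff$ have the same underlying set, and every program has the same denotation in both. In particular, for list-free $\sigma$ and $\tau$, a function $f:\sem\sigma\to\sem\tau$ is smooth if and only if some oracle machine transforms each name of a smooth curve $\gamma$ into a name of $\gamma;f$.
\end{thm}
\begin{proof}
We show that the sets agree by induction on types. Only the case $\sigma\to\tau$ needs an argument. By the induction hypothesis and Theorem~\ref{thm:limited}, $\sim$ is equality at $\sigma$, $\tau$, $\sigma^\circ$ and $\tau^\circ$. So the isomorphisms of Lemma~\ref{lem:variants} for $\sigma$ and $\tau$ are the same functions in both models. In either model, a function from $\sigma$ to $\tau$ is a morphism exactly when the corresponding function from $\sigma^\circ$ to $\tau^\circ$ is. By the argument about labels above and Theorem~\ref{thm:limited}, in either model this means that it maps each summand smoothly into a single summand.

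Hence $\sim$ is equality at all list-free types. So programs of these types have equal denotations, even if they use lists internally. The last claim is the equality of the sets at $\sigma\to\tau$ and at $\reals\to\sigma$.
\end{proof}

\subsection{Lists}\label{sec:lists}
The restriction to list-free types cannot be dropped. Write $\nat$ for the type of lists of empty tuples, and $\bool$ for the variant of two empty tuples. Each coordinate of a plot of $\sem{\nat\to\bool}$ is constant on connected components, so the plot is locally constant. Hence \emph{every} function $\sem{\nat\to\bool}\to\sem\bool$ is smooth. There are more than continuum many such functions, so they cannot all have names. We show next that where the models differ, it is $\Eff$ that describes the language accurately.

\section{Density and full abstraction}\label{sec:fa}

\subsection{Limits of programs}
Let $P_\tau$ be the smallest subset of $\eff\tau$ that contains the denotations of all programs and is closed under limits of sequences.

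\begin{thm}[Density]\label{thm:density}
For every type $\tau$, we have $P_\tau=\eff\tau$.
\end{thm}

We prove this by approximating the identity at each type by maps that factor through simpler types.

\begin{lem}\label{lem:app}
If $f\in P_{\sigma\to\tau}$ and $x\in P_\sigma$, then $f(x)\in P_\tau$.
\end{lem}
\begin{proof}
Application is a morphism, so it preserves limits. If $f$ is denoted by a program, then $\{x\mid f(x)\in P_\tau\}$ contains the programs and is closed under limits, so it contains $P_\sigma$. For $x\in P_\sigma$, the set $\{f\mid f(x)\in P_\tau\}$ therefore contains the programs, and it too is closed under limits.
\end{proof}

We say that $\tau$ is \emph{approximated} by types $\tau_n$ if there are $r_n\in P_{\tau\to\tau_n}$ and $e_n\in P_{\tau_n\to\tau}$ with $r_n;e_n\to\id$ in $\eff{\tau\to\tau}$. In that case $e_n(r_n(x))\to x$ for every $x$. So, by Lemma~\ref{lem:app}, density at all the $\tau_n$ implies density at $\tau$.

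\begin{lem}\label{lem:first}
For $d\ge1$, the type $\rho=(\reals^d\to\reals)$ is approximated by types $\reals^N$.
\end{lem}
\begin{proof}
By the Weierstrass theorem for derivatives (e.g.~\cite{Nachbin}), each $g\in C^\infty(\RR^d)$ is a limit of rational polynomials in the Fr\'echet topology. By Corollary~\ref{cor:vitali} they converge smoothly. So $P_\rho=\eff\rho$.

Fix a smooth $\psi\ge0$ with support in $[-1,1]^d$ and integral $1$. Put $\psi_n(x)=n^d\psi(nx)$ and $Z_n=2^{-n}\mathbb Z^d\cap[-n,n]^d$, and define
\[
r_n(g)=(g(z))_{z\in Z_n},\qquad e_n(y)(x)=2^{-nd}\sum_{z\in Z_n}y_z\,\psi_n(x-z).
\]
The map $r_n$ is denoted by a program. The map $e_n$ is a program applied to finitely many elements of $P_\rho$, so Lemma~\ref{lem:app} applies to it. It remains to show that $I_n=r_n;e_n$ converges to $\id$.

Let $\alpha$ be a multi-index, let $x\in[-m,m]^d$ for an integer $m$, and let $n>m$. Then $\partial^\alpha(I_ng)(x)$ is the Riemann sum of mesh $2^{-n}$ for
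\[
\int g(z)\,(\partial^\alpha\psi_n)(x-z)\,dz=(\partial^\alpha g*\psi_n)(x),
\]
where $*$ denotes convolution. Write $\|g\|$ for the $C^1$ norm of $g$ on $[-m-1,m+1]^d$. The integrand has gradient $O(n^{d+|\alpha|+1}\|g\|)$, and the cells that meet its support have total volume at most $(4/n)^d$. So
\[
|\partial^\alpha(I_ng)(x)-(\partial^\alpha g*\psi_n)(x)|\le c\,n^{|\alpha|+1}2^{-n}\|g\|,
\]
where $c$ depends only on $\psi$ and $\alpha$. It follows that $(I_ng)(x)\to g(x)$. Since each $I_n$ is bounded, it also follows that $\bigcup_nI_n(K)$ is bounded for every bounded $K\subseteq C^\infty(\RR^d)$. The $I_n$ are linear, so $(I_n)$ is bounded in $\sem{\rho\to\rho}$ by Lemma~\ref{lem:bounded}. Corollary~\ref{cor:vitali} gives $I_n\sto\id$, which is convergence in $\Eff$ by Theorem~\ref{thm:limited}.
\end{proof}

\begin{lem}\label{lem:order}
Every simple type of order $k\ge1$ is approximated by simple types of order less than $k$.
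\end{lem}
\begin{proof}
Programs preserve limits. So approximations can be combined over products and transported along isomorphisms that are programs, and it suffices to treat the factors in Lemma~\ref{lem:uncurry}. Factors of order less than $k$ approximate themselves. The others have the form $\sigma\to\reals$ with $\ord\sigma=k-1$. We use induction on $k$.

If $k=1$ then $\sigma\cong\reals^d$. Either $d=0$ and $(\sigma\to\reals)\cong\reals$, or Lemma~\ref{lem:first} applies. If $k\ge2$, then $\sigma$ is approximated by types $\sigma_n$ of order less than $k-1$, through maps $r_n$ and $e_n$. We approximate $\sigma\to\reals$ by $\sigma_n\to\reals$, through $G\mapsto e_n;G$ and $H\mapsto r_n;H$. These maps are permitted, by Lemma~\ref{lem:app}. Their composite is the image of $r_n;e_n$ under the program $\lambda p.\lambda G.\lambda x.\,G\,(p\,x)$, so it converges to $\id$.
\end{proof}

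\begin{lem}\label{lem:trunc}
Every type is approximated by list-free types.
\end{lem}
\begin{proof}
Define $\tau_n$ by structural recursion, changing only lists:
\[
\List(\sigma)_n=\{\ell_0\,(\sigma_n)^0\mid\ell_1\,(\sigma_n)^1\mid\dots\mid\ell_n\,(\sigma_n)^n\}.
\]
We define programs $r_n:\tau\to\tau_n$ and $e_n:\tau_n\to\tau$. They are identities at $\reals$ and act componentwise at products and variants. At a list type, $r_n$ uses a fold to keep at most the first $n$ entries and applies $r_n$ to them, while $e_n$ applies $e_n$ to the components and forms a list. At a function type, $r_n(G)=e_n;G;r_n$ and $e_n(H)=r_n;H;e_n$. Write $T_n=r_n;e_n$, so that $T_n(G)=T_n;G;T_n$ at function types.

We must show that $\gamma_n\to\gamma$ in $C_\tau$ implies $\gamma_n;T_n\to\gamma$. We use induction on $\tau$ and (R2). The cases of $\reals$, products and variants are immediate. At a list type, $\gamma_n$ eventually has the same length $m$ as $\gamma$, and for $n\ge m$ the map $T_n$ acts on it entrywise. At a function type, suppose that $G_n\to G$, $h_n\to h$ and $\gamma_n\to\gamma$. The two induction hypotheses give
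\[
(G_n;T_n)_*(h_n,\gamma_n)=\big((G_n)_*(h_n,\gamma_n;T_n)\big);T_n\ \to\ G_*(h,\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
At order $0$, the theorem says that rational tuples are dense. It follows for simple types by Lemma~\ref{lem:order} and induction on the order. By Lemma~\ref{lem:variants}, each element of a list-free type is the image under a program of an element of a simple type. This gives the theorem for list-free types, and Lemma~\ref{lem:trunc} gives it for all types.
\end{proof}

\begin{cor}[Universal approximation]
Let $\sigma$ be simple, $G:\sem\sigma\to\RR$ smooth, $K\subseteq\sem\sigma$ bounded, $j\in\NN$ and $\eps>0$. Then there is a program $p$ with $|G-\sem p|_{j,K}<\eps$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:bounded}, the seminorm $|\cdot|_{j,K}$ is bounded on bounded sets. So $G_n\sto G$ implies $|G_n-G|_{j,K}\to0$. The closure of the programs in this seminorm therefore contains $P_{\sigma\to\reals}$.
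\end{proof}

\subsection{Full abstraction}

\begin{lem}\label{lem:sep}
If $x\ne y$ in $\eff\tau$, then there is a program $o:\tau\to\reals$ with $\eff o(x)\ne\eff o(y)$. If $\tau$ is simple, $o$ can be chosen to denote a linear map.
\end{lem}
\begin{proof}
We use induction on $\tau$. At $\reals$ we take the identity, and at products we project. Different labels are detected by case analysis, and different lengths by a fold. If the labels or lengths agree, we apply the induction hypothesis to a component in which $x$ and $y$ differ, returning $0$ on inputs that lack that component.

At $\sigma\to\tau$, choose $a$ with $x(a)\ne y(a)$, and a program $o$ that separates these values. The set $\{a'\mid\eff o(x(a'))=\eff o(y(a'))\}$ is closed under limits and omits $a$. By Theorem~\ref{thm:density}, it omits the denotation of some program $u$. Then $\lambda f.\,o\,(f\,u)$ separates $x$ and $y$. At simple types we have used only projections and evaluations, which are linear.
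\end{proof}

\begin{thm}[Full abstraction]\label{thm:fa}
Let $t,s$ be programs of any type $\tau$. Then $t\simeq s$ if and only if $\eff t=\eff s$. If $\tau$ is list-free, then $t\simeq s$ if and only if $\sem t=\sem s$.
\end{thm}
\begin{proof}
By \eqref{eq:ground}, $t\simeq s$ means that $\eff o(\eff t)=\eff o(\eff s)$ for all programs $o:\tau\to\reals$. By Lemma~\ref{lem:sep}, this is equivalent to $\eff t=\eff s$. The second claim follows by Theorem~\ref{thm:full}.
\end{proof}

\begin{prop}\label{prop:kreisel}
$\Diff$ is not fully abstract at $((\nat\to\bool)\to\bool)\to\bool$.
\end{prop}
\begin{proof}
We adapt the counterexample for G\"odel's System~T~\cite{EscK,Esc13}. Fold provides primitive recursion on $\nat$, so we can define
\[
[n]=\lambda i.\,(i<n),\qquad[\infty]=\lambda i.\,\mathsf{true},\qquad p(x)=(F\,x\ne F\,[\infty]),
\]
\[
a=\lambda i.\,\textstyle\bigwedge_{n\le i+1}p([n]),\qquad t=\lambda F.\ p([0])\wedge\neg p(a).
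\]
We calculate in either model. If $p([n])$ holds for all $n$, then $a=[\infty]$ and $t\,F$ is true. Otherwise let $m$ be least with $\neg p([m])$. Either $m=0$, or $a=[m-1]$ and $p(a)$ holds. In both cases $t\,F$ is false.

In $\Eff$ we have $[n]\to[\infty]$, so $F\,[n]=F\,[\infty]$ for large $n$, and $t\,F$ is always false. Hence $t\simeq\lambda F.\,\mathsf{false}$ by Theorem~\ref{thm:fa}. In $\Diff$, the characteristic function of $\{[\infty]\}$ is smooth (Section~\ref{sec:lists}), and $\sem t$ is true on it.
\end{proof}

\section{Computable derivatives of higher-order functions}\label{sec:deriv}

We return to the question in \cite[\S7.2]{HSV}. All types $\sigma,\tau$ in this section are simple. By Theorem~\ref{thm:limited}, it makes sense to ask whether an element of $\sem\tau$ is computable. By Proposition~\ref{prop:interp}, the computable elements include all programs over computable operations, and they are closed under application.

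\subsection{Differentiation is computable and extends AD}
Suppose that each primitive operation comes with terms that denote its partial derivatives. The forward-mode macro $\overrightarrow{\mathcal D}$ of~\cite{HSV} then replaces reals by dual numbers. Its correctness theorem \cite[\S4.2, \S6.2]{HSV} implies that
\[
\sem{\overrightarrow{\mathcal D}(u)}(0,1)=(\sem u(0),\sem u'(0))\qquad\text{for every term }s:\reals\vdash u:\reals.
\]
We say that a function $\delta:\sem{\sigma\to\tau}\to\sem{\sigma*\sigma\to\tau}$ \emph{extends AD} if
\[
\sem o\big(\delta(\sem p)(\sem a,\sem v)\big)=\pi_2\,\sem{\overrightarrow{\mathcal D}\big(o\,(p\,(a+s\cdot v))\big)}(0,1)
\]
for all programs $p:\sigma\to\tau$, $a,v:\sigma$ and $o:\tau\to\reals$ such that $\sem o$ is linear.

\begin{thm}\label{thm:deriv}
For simple $\sigma,\tau$, the derivative $d:\sem{\sigma\to\tau}\to\sem{\sigma*\sigma\to\tau}$ is computable. If the primitive operations come with terms for their partial derivatives, then $d$ is the only function that preserves limits of sequences and extends AD.
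\end{thm}
\begin{proof}
We first show that $\partial:f\mapsto f'$ is a computable morphism on $\eff{\reals\to\reals}$. A curve in this space is a smooth function $g(u,x)$. From its name, and names of $u$ and $x$, we can compute the $j$-th derivative at $0$ of $t\mapsto g(u+t,x+kt)$, which is
\[
\sum_{i=0}^j\binom ji k^i\,\partial_u^{j-i}\partial_x^i\,g(u,x).
\]
Taking $k=0,\dots,j$ and inverting a Vandermonde matrix, we compute all partial derivatives of $g$ at $(u,x)$. (This is the recovery of mixed derivatives from univariate Taylor series, as in~\cite{GUW} and \cite[\S2.4]{HSV}.) The Fa\`a di Bruno formula then gives a name of $t\mapsto\partial_xg(h(t),\gamma(t))$ from names of $h$ and $\gamma$. So we obtain a name of the curve $\partial_xg$.

Now define $\partial_\tau:(\reals\to\tau)\to(\reals\to\tau)$ by $\partial_\reals=\partial$, componentwise at products, and by
\[
\partial_{\sigma\to\tau}\,f=\lambda t.\lambda x.\ \partial_\tau\,(\lambda s.\,f\,s\,x)\,t.
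\]
This is the derivative of curves, since projections and evaluations are bounded linear maps and so commute with differentiation. Finally,
\[
d=\lambda G.\lambda\langle x,v\rangle.\ \partial_\tau\,(\lambda s.\,G\,(x+s\cdot v))\,0.
\]
Thus $d$ is a program over $+$, $*$ and $0$ applied to $\partial$, and it is computable.

Being a morphism, $d$ preserves limits. It extends AD by the correctness theorem, because $\sem o$ commutes with differentiation. Let $\delta$ also have both properties. For programs $p$ and $o$ as above, the smooth functions $\delta(\sem p);\sem o$ and $d\sem p;\sem o$ agree on programs, so they are equal by Theorem~\ref{thm:density}. By Lemma~\ref{lem:sep}, $\delta(\sem p)=d\sem p$. Limits are unique, so a second use of Theorem~\ref{thm:density} gives $\delta=d$.
\end{proof}

\subsection{Computability in terms of Taylor coefficients}
Our definition of computability refers to curves. It can be restated in terms of the data that Taylor-mode AD propagates.

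\begin{prop}\label{prop:taylor}
For simple $\sigma,\tau$, a smooth map $f:\sem\sigma\to\sem\tau$ is computable if and only if $(j,x,v)\mapsto d^jf(x;v,\dots,v)$ is a computable map $\NN\times\eff\sigma\times\eff\sigma\to\eff\tau$ of represented spaces.
\end{prop}
\begin{proof}
If $f$ is computable, we apply $\partial_\tau$ to $\lambda s.\,f(x+s\cdot v)$ $j$ times and evaluate at $0$.

For the converse, call $(j,t)\mapsto\gamma^{(j)}(t)$ the \emph{tower} of a curve $\gamma$. It can be computed from a name of $\gamma$ by iterating $\partial_\tau$. We claim that a name of $\gamma$ can also be computed from a name of its tower. We use induction on types. The cases of $\reals$ and products are immediate.

Let $G$ be a curve at a function type. By the induction hypothesis, it suffices to compute the tower of $G_*(h,\gamma)$ from $h$, $\gamma$ and the tower of $G$. By Taylor's theorem, the $j$-th derivative of $G_*(h,\gamma)$ at $t$ equals that of the curve
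\[
s\mapsto\sum_{i\le j}\frac{(h(s)-h(t))^i}{i!}\cdot G^{(i)}(h(t))(\gamma(s)).
\]
A name of this curve is computable from the data, and hence so is that derivative. This proves the claim.

Finally, by the Fa\`a di Bruno formula and polarization, $(\gamma;f)^{(j)}(t)$ is an explicit rational combination of values $d^if(\gamma(t);v,\dots,v)$, where each $v$ is a finite sum of derivatives of $\gamma$ at $t$. So from a name of $\gamma$ we can compute the tower of $\gamma;f$, and hence a name of it.
\end{proof}

\begin{example}
Integration over $[0,1]$ is linear and computable on points, so it is computable by Proposition~\ref{prop:taylor}. Hence so is the map
\[
\lambda L.\lambda q.\ \int_0^1L\langle q\,t,\partial\,q\,t\rangle\,dt\ :\ (\reals^2\to\reals)\to(\reals\to\reals)\to\reals
\]
that sends a Lagrangian to its action. By Theorem~\ref{thm:deriv}, its derivatives of each order, in both $L$ and $q$, are computable.
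\end{example}

\section{Discussion and future work}

\subsection{Summary}
At list-free types, we have given three descriptions of the same higher-order functions. They are the smooth maps of diffeological spaces, the maps that oracle machines compute on curves, and the closure of the programs under limits. With lists, the last two descriptions still agree and give a fully abstract model, whereas the diffeological model becomes too large.

\subsection{Definability}
The closure in Theorem~\ref{thm:density} may take limits of limits. We do not know whether every element of a simple type is the limit of a single sequence of programs. Nor have we given a language that defines exactly the computable elements. It would be interesting to know whether recursion, integration and differentiation suffice.

\subsection{Other language features and efficiency}
Our arguments use the assumption that all operations are total and smooth. They do not cover the partial and recursive programs of~\cite{Vakar}, or the non-smooth operations of~\cite{SMC}. They also say nothing about cost, since the compactness argument gives no bound on how much of a name a machine must read. We leave these questions for future work.

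\end{document}
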